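\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\by}{{\mathbf y}}
\newcommand{\rE}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\hb}{{\hat\beta}}
\newcommand{\bb}{{\bar\beta}}
\newcommand{\tail}{{\mathrm{tail}}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{The Benefit of Group Sparsity without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal covered by $g$ out of $m$ groups, with $k$ coefficients in total, can be recovered from $O(k+g\ln(m/g))$ random measurements. Large groups therefore remove the logarithmic factor of ordinary sparse recovery. We show that this benefit does not require a random design. For groups of size at least $\exp(C(\ln\ln m)^2)$, we construct in deterministic polynomial time a design with $O(k)$ rows on which group Lasso recovers every such signal. For groups of size at least $g^\gamma(\ln m)^C$, with any fixed $\gamma>0$, the 2-norm error also matches that of a Gaussian design. With a different polynomial time decoder, $(2+\delta)k$ rows suffice, and the stability constants do not depend on the dimensions. The factor $2$ is optimal.
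\end{abstract}

\section{Introduction}

Suppose that we observe
\[
\by=X\bb+\epsilon ,
\]
where $X$ is an $n\times p$ design matrix, $\epsilon$ is noise, and the coordinates of $\bb\in\R^p$ are partitioned into $m$ known groups. Huang and Zhang \cite{HZ} call $\bb$ \emph{$(g,k)$ strongly group-sparse} if its support lies in at most $g$ groups of total size at most $k$. They showed that for a Gaussian design with groups of equal size, group Lasso needs only $n=O(k+g\ln(m/g))$ samples. This is $O(k)$ when the groups are large, whereas stable recovery of all $k$-sparse vectors needs order $k\ln(p/k)$ samples.

Their analysis is for fixed design, but the designs that achieve this sample size are obtained by a random draw, and no efficient test of a successful draw is known. It is natural to ask for a specific matrix that exhibits the benefit. The difficulty is that the entire benefit is one logarithmic factor. A construction that is optimal up to logarithmic factors does not exhibit it.

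This paper constructs designs that lose only a constant factor, and then determines the best possible constant.

\section{Deterministic Designs}

Except in Corollary~\ref{cor:uneven}, all groups have the same size $k_0$. Thus $p=mk_0$ and $k=gk_0$, where $1\le g\le m$. We write $[m]=\{1,\ldots,m\}$ and $h=(h_1,\ldots,h_m)$ with $h_j\in\R^{k_0}$. For $S\subset[m]$, the vector $h_S$ keeps the groups in $S$ and is zero elsewhere. Let
\[
\|h\|_{2,1}=\sum_{j=1}^m\|h_j\|_2,\qquad
\tail_g(h)=\min_{|S|\le g}\|h-h_S\|_{2,1}.
\]
The group Lasso estimator is
\begin{equation}\label{eq:gl}
\hb\in\arg\min_\beta\Big[\frac1n\|X\beta-\by\|_2^2+\lambda\|\beta\|_{2,1}\Big].
\end{equation}
We work with $A=X/\sqrt n$. We call $A$, and also $X$, \emph{normalized} if the columns of $A$ in each group form a matrix of operator norm at most one. In the notation of \cite{HZ}, this says $\rho_+(G_j)\le1$.

\begin{definition}
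The design satisfies the \emph{compatibility condition} of order $g$ with constant $C$ if
\begin{equation}\label{eq:P1}
\|h_S\|_{2,1}\le C\sqrt g\,\|Ah\|_2+\frac18\|h\|_{2,1}
\qquad\text{for all $h\in\R^p$ and $|S|\le g$.}
\end{equation}
It satisfies the \emph{restricted eigenvalue condition} of order $g$ with constant $C$ if
\begin{equation}\label{eq:P2}
\|h\|_2\le C\|Ah\|_2+\frac{\|h\|_{2,1}}{8\sqrt g}
\qquad\text{for all $h\in\R^p$.}
\end{equation}
\end{definition}
By the Cauchy--Schwarz inequality, (\ref{eq:P2}) implies (\ref{eq:P1}).

An object is \emph{explicit} if a deterministic algorithm computes it in time polynomial in its dimensions. We count arithmetic operations and square roots. Our decoders solve polynomially many least squares problems and second order cone programs, and as usual we state the bounds for exact minimizers. Two parameters $\delta,\gamma\in(0,1]$ are fixed throughout. The positive constants $c,C$ may change from line to line. They, and the exponents in running times, depend at most on $\delta$ and $\gamma$.

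\section{Related Work}

The order $k+g\ln(m/g)$ for random designs appears in \cite{HZ,BCDH}, and the statistical theory of group Lasso is developed further in \cite{LPGT}. Stojnic, Parvaresh and Hassibi \cite{SPH} approach $n=2k$ with Gaussian matrices and large groups when $n/p$ tends to one. Vandermonde matrices identify all $k$-sparse vectors from $2k$ measurements, but no matrix of that size can do so with a dimension-free stability constant when $p/k\to\infty$ \cite{FPRU}.

Deterministic guarantees for all group-sparse signals have mostly relied on block coherence \cite{EKB,CTX}. By the coherence lower bound in \cite{CTX}, they require $n$ of order $gk$ when $p\ge 2n$. Better bounds are known for randomly drawn signals \cite{BDC}.

For ordinary sparsity, coherence gives explicit restricted isometries with about $k^2$ rows \cite{DeVore}. This exponent was first improved in \cite{BDFKK}, and K\"ummerle and Mixon \cite{KM} recently reached $k=n^{2/3-o(1)}$. Extractors and expanders give explicit matrices with nearly linear size for exact recovery \cite{Indyk08} and for recovery in 1-norm \cite{BGIKS,GUV}. Guruswami, Lee and Razborov \cite{GLR} obtain a 2-norm guarantee when $n$ is close to $p$, with a loss of $(\ln p)^{O(\ln\ln\ln p)}$. As explained in the next section, even an optimal matrix for ordinary sparsity would not give the benefit of group sparsity, whether it is used directly or through a Kronecker product. To our knowledge, the designs below are the first explicit ones that stably recover all group-sparse signals from $O(k)$ measurements when $m/g\to\infty$.

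We use several known ideas. Treating each range of magnitudes by its own hashing step, followed by noise reduction, comes from the randomized scheme of \cite{GSTV}. Indyk \cite{Indyk07} combined uncertainty principles with extractors to spread the mass of a vector. Fawzi, Hayden and Sen \cite{FHS} adapted his method to the norm $\|\cdot\|_{2,1}$, with polylogarithmic redundancy. We make the redundancy constant by obtaining the extractor's seed from a much smaller code, in analogy with block source extraction \cite{NZ}. Small Euclidean sections also serve as building blocks in \cite{GLR,GLW}. Finally, the design with $(2+\delta)k$ rows follows the pattern of the codes of \cite{AEL,GI}, which approach the Singleton bound over finite alphabets.

\section{Assumptions}

We first note what cannot be done. Let $m\ge2g$, and suppose that some decoder achieves $\|\hb-\bb\|_{2,1}\le C\,\tail_g(\bb)$ for all $\bb$ when $\epsilon=0$. Then
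\begin{equation}\label{eq:lower}
n\ge 2k\qquad\text{and}\qquad n\ge c\,g\ln(m/g).
\end{equation}
The first bound holds because the columns of any $2g$ groups must be linearly independent. The second is the lower bound of \cite{FPRU} for $k_0=1$, applied to signals that use only the first coordinate of each group. The same argument shows that a Kronecker design $X_0\otimes I_{k_0}$ needs $n\ge ck\ln(m/g)$.

Thus a design with $O(k)$ rows requires groups of size at least $c\ln(m/g)$. We use one of two stronger conditions. Put $\ell=\max(4,\lceil\log_2m\rceil)$, and let $C_*$ be a sufficiently large constant.

\begin{assumption}[Group size for recovery in group norm]\label{as:1}
$k_0\ge\exp(C_*(\ln\ell)^2)$.
\end{assumption}

\begin{assumption}[Group size for recovery in 2-norm]\label{as:2}
$k_0\ge g^\gamma\ell^{C_*}$.
\end{assumption}

Both conditions allow $k_0$ to be much smaller than $g$, and $m$ to be superpolynomial in $k$. We assume nothing about the positions or values of the nonzero coefficients. The next proposition records the standard consequences of (\ref{eq:P1}) and (\ref{eq:P2}); compare \cite{BRT,HZ,LPGT}.

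\begin{proposition}\label{prop:rec}
Let $X$ be normalized and satisfy (\ref{eq:P1}). Below, $C'$ depends only on $C$.
\begin{enumerate}
\item[(i)] Let $\bb$ have at most $g$ nonzero groups, let $\epsilon\sim N(0,\sigma^2I)$ with $\sigma>0$, and take $\lambda=4\sigma(\sqrt{k_0}+\sqrt{2\ln(m/\eta)})/\sqrt n$. With probability at least $1-\eta$, every solution of (\ref{eq:gl}) satisfies
\[
\|A(\hb-\bb)\|_2\le C'\lambda\sqrt g,\qquad \|\hb-\bb\|_{2,1}\le C'\lambda g .
\]
Under (\ref{eq:P2}), it also satisfies $\|\hb-\bb\|_2\le C'\lambda\sqrt g$.
\item[(ii)] For arbitrary $\bb$ and $\epsilon$, every minimizer $\hb$ of $\|\beta\|_{2,1}+3C\sqrt{g/n}\,\|X\beta-\by\|_2$ satisfies
\begin{equation}\label{eq:G1}
\|\hb-\bb\|_{2,1}\le C'\big(\tail_g(\bb)+\sqrt{g/n}\,\|\epsilon\|_2\big).
\end{equation}
Under (\ref{eq:P2}), it also satisfies
\begin{equation}\label{eq:G2}
\|\hb-\bb\|_2\le C'\big(\tail_g(\bb)/\sqrt g+\|\epsilon\|_2/\sqrt n\big).
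\end{equation}
\end{enumerate}
\end{proposition}

\section{Main Results}

Our first result gives designs of optimal order for group Lasso.

\begin{theorem}\label{thm:design}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:1}, there is an explicit normalized design with at most $Ck$ rows that satisfies (\ref{eq:P1}).
\item[(b)] Under Assumption~\ref{as:2}, there is an explicit normalized design with at most $Ck$ rows that satisfies (\ref{eq:P2}).
\end{enumerate}
The constants are absolute in (a), and depend only on $\gamma$ in (b).
\end{theorem}

In both cases, minimizing $\|\beta\|_{2,1}$ subject to $X\beta=X\bb$ recovers every signal with $g$ nonzero groups. Any larger sample size is obtained by repeating and rescaling the rows of $A$ and adding zero rows, which leaves $A^\top A$ unchanged. Proposition~\ref{prop:rec} then gives the rate of \cite{HZ}.

\begin{corollary}[Group Lasso]
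Under Assumption~\ref{as:2}, for every $n\ge Ck$ there is an explicit normalized design for which, in the setting of Proposition~\ref{prop:rec}(i), with probability at least $1-\eta$,
\[
\|\hb-\bb\|_2^2\le C\sigma^2\,\frac{k+g\ln(m/\eta)}n .
\]
Under Assumption~\ref{as:1}, the same bound holds for $\|A(\hb-\bb)\|_2^2$ and for $\|\hb-\bb\|_{2,1}^2/g$.
\end{corollary}

The theorem also gives an explicit form of Kashin's theorem \cite{Kashin} for the group norm, with constant distortion and nearly full dimension.

\begin{corollary}[Euclidean sections]\label{cor:section}
If $k_0\ge m^\gamma$, there is an explicit subspace of $\R^p$ of dimension at least $(1-\delta)p$ on which
\[
c\sqrt m\,\|h\|_2\le\|h\|_{2,1}\le\sqrt m\,\|h\|_2 .
\]
\end{corollary}

For large $m$, take the kernel of the design in Theorem~\ref{thm:design}(b), with $\gamma/2$ in place of $\gamma$ and $g=\lfloor\delta m/C\rfloor$. For bounded $m$, take all of $\R^p$.

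Our second result shows that the first bound in (\ref{eq:lower}) can be approached.

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{as:1}, there is an explicit normalized design with
\[
n\le(2+\delta)k ,
\]
and a deterministic polynomial time decoder that satisfies (\ref{eq:G1}) for all $\bb\in\R^p$ and all $\epsilon\in\R^n$. Under Assumption~\ref{as:2}, the same holds with both (\ref{eq:G1}) and (\ref{eq:G2}). The constant $C'$ depends only on $\delta$ and $\gamma$.
\end{theorem}

For large groups, therefore, stability, efficient decoding and explicitness together cost only $\delta k$ more rows than identifiability. Unequal groups can be handled by cutting them into equal pieces.

\begin{corollary}[Arbitrary group sizes]\label{cor:uneven}
Consider any partition of $[p]$ into groups, with $p\ge16$, and let $1\le g\le k\le p$. There is an explicit design with
\[
n\le(2+\delta)k+g\exp(C(\ln\ln p)^2)
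\]
from which every $(g,k)$ strongly group-sparse $\bb$ is recovered in polynomial time when $\epsilon=0$. There is also an explicit design, with columns of norm at most $\sqrt n$ and
\[
n\le(2+\delta)k+g^{1+\gamma}(\ln p)^C ,
\]
whose polynomial time decoder satisfies $\|\hb-\bb\|_2\le C\|\epsilon\|_2/\sqrt n$ for all such $\bb$ and all $\epsilon$.
\end{corollary}

\section{Outline of the Construction}

A single hash function cannot separate the elements of every support. Deterministic schemes therefore use a family of $d$ hash functions, and normally pay a factor $d$ in the number of rows. Large groups allow us to avoid this factor. We encode each group as $d$ pieces $E_1h_j,\ldots,E_dh_j$, each of dimension $b=O(k_0/d)$, and give only the $a$th piece to the $a$th hash function $c_a$. The measurements have the form
\begin{equation}\label{eq:form}
(Ah)_{a,z}=\sum_{j:\,c_a(j)=z}\Phi_jE_ah_j ,
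\end{equation}
where the $\Phi_j$ are isometries with nearly orthogonal ranges. Since $db=O(k_0)$, the number of rows does not depend on $d$.

For this to work, no vector may concentrate on the few pieces where hashing fails. Lemma~\ref{lem:code} provides such an encoding with constant redundancy. Lemma~\ref{lem:range} then shows that (\ref{eq:form}) detects the groups whose norms lie in a given range. Under Assumption~\ref{as:2}, a constant number of ranges suffices for (\ref{eq:P2}). For (\ref{eq:P1}) we use more ranges, but their costs form a geometric series.

For Theorem~\ref{thm:sharp}, Corollary~\ref{cor:section} supplies an encoding with redundancy close to one. We hash the pieces into buckets, most of which receive at most a constant number $s$ of active groups, and take $2s$ Vandermonde combinations in each bucket. This recovers all but a small fraction of the active groups. A small copy of the design in Theorem~\ref{thm:design} recovers the rest.

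\section{Conclusion}

We showed that the sample size benefit of strong group sparsity can be obtained deterministically:
\begin{itemize}
\item Group Lasso attains the guarantees of a Gaussian design on explicit designs with $O(k)$ rows.
\item Stable polynomial time recovery is possible from $(2+\delta)k$ explicit measurements, and the factor $2$ cannot be lowered.
\end{itemize}
There are limitations. Our constants are large, and we do not claim the two-sided group RIP of \cite{HZ}. Random designs achieve $O(k)$ rows for groups of size $\ln(m/g)$, which is smaller than we can handle. Closing this gap remains open.

\appendix

\section{Proof of Proposition~\ref{prop:rec}}

Let $h=\hb-\bb$, and let $S$ index the $g$ largest groups of $\bb$. The triangle inequality and (\ref{eq:P1}) give
\begin{equation}\label{eq:pen}
\begin{aligned}
\|\hb\|_{2,1}-\|\bb\|_{2,1}&\ge\|h\|_{2,1}-2\|h_S\|_{2,1}-2\,\tail_g(\bb)\\
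&\ge\tfrac34\|h\|_{2,1}-2C\sqrt g\,\|Ah\|_2-2\,\tail_g(\bb).
\end{aligned}
\end{equation}

(i) By Gaussian concentration and a union bound, with probability at least $1-\eta$ we have $\|(X^\top\epsilon)_j\|_2/n\le\lambda/4$ for all $j$. Comparing the objective in (\ref{eq:gl}) at $\hb$ and $\bb$, and using (\ref{eq:pen}), we obtain
\[
\|Ah\|_2^2+\tfrac\lambda4\|h\|_{2,1}\le2C\lambda\sqrt g\,\|Ah\|_2 .
\]
Hence $\|Ah\|_2\le2C\lambda\sqrt g$ and $\|h\|_{2,1}\le4C^2\lambda g$.

(ii) The same comparison gives
\[
\tfrac34\|h\|_{2,1}+C\sqrt g\,\|Ah\|_2\le2\,\tail_g(\bb)+6C\sqrt{g/n}\,\|\epsilon\|_2 .
\]
In both parts, the 2-norm bound follows by substitution in (\ref{eq:P2}).

\section{Technical Lemmas}

Constants in this section are absolute unless indicated. For a matrix, $\|\cdot\|$ is the operator norm. Define
\[
\Lambda=\ell^{\,1+\log_2(1+\ln g/\ln\ell)}.
\]
Since $g\le2^\ell$, and since $C\log_2(1+x)-\gamma x/2$ is bounded above for $x\ge0$, every fixed $C$ satisfies
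\begin{equation}\label{eq:Lambda}
\Lambda^C\le\exp(C'(\ln\ell)^2),\qquad \Lambda^C\le g^{\gamma/2}\ell^{C''},
\end{equation}
where $C'$ depends on $C$, and $C''$ on $C$ and $\gamma$. Either assumption therefore ensures $k_0\ge\Lambda^C$ when $C_*$ is large enough.

\subsection{Hashing}

In a family of maps indexed by $a$, probabilities and expectations refer to a uniformly chosen $a$. We begin with the usual almost universal family \cite{CW}.

\begin{lemma}\label{lem:univ}
Let $R$ be a power of two and $0<\theta\le1$. There is an explicit family of at most $(2R\ell/\theta)^2$ maps $v_a:[m]\to[R]$ with $\Pr_a[v_a(i)=v_a(j)]\le(1+\theta)/R$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Take a power of two $q\in[R\ell/\theta,2R\ell/\theta)$. Let $f_j$ be the polynomial over $\mathbb F_q$ of degree less than $\ell$ whose coefficients are the binary digits of $j-1$. Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2^{\log_2R}$. For $a=(x,z)\in\mathbb F_q^2$, put $v_a(j)=\pi(zf_j(x))$. The collision probability is at most $\ell/q+1/R$.
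\end{proof}

Given maps $u_a$ into $[B]$ and a probability vector $w$ on their domain, let $W_a(u)=w(u_a^{-1}(u))$ be the weight of bucket $u$. The family is \emph{$(K,\theta)$-balanced} if
\[
\rE_a\sum_{u\in[B]}|W_a(u)-1/B|\le\theta
\qquad\text{whenever }\max_jw_j\le1/K .
\]
This is the notion of a strong extractor. For such $w$ and $0<\tau\le1$, it implies
\begin{equation}\label{eq:heavy}
\Pr_{j\sim w,\,a}\big[W_a(u_a(j))>(1+\tau)/B\big]\le2\theta/\tau ,
\end{equation}
because $W\le(2/\tau)(W-1/B)$ whenever $W>(1+\tau)/B$.

We use the strong extractors of Guruswami, Umans and Vadhan in the following form.

\begin{lemma}[\cite{GUV}; see also \cite{FHS}]\label{lem:guv}
There is a constant $C_0\ge1$ with the following property. Let $t\ge1$ be an integer, $0<\theta<1/2$, and $(t/\theta)^{C_0}\le K\le2^t$. For every power of two $B\le\sqrt K$, one can compute in time polynomial in $2^t$ a $(K,\theta)$-balanced family of at most $(t/\theta)^{C_0}$ maps $[2^t]\to[B]$.
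\end{lemma}

Repeated extraction, as in \cite{WZ}, makes $B$ proportional to $K$.

\begin{lemma}\label{lem:bal}
Fix $0<\theta<1$, and let $1\le K\le g$. There are an integer $B$ with $\theta^2K/128\le B\le K$ and an explicit $(K,\theta)$-balanced family of at most $\Lambda^{C(\theta)}$ maps $[m]\to[B]$.
\end{lemma}
\begin{proof}
Suppose that one family is $(K,\theta_1)$-balanced into $[B_1]$ and another is $(K',\theta_2)$-balanced into $[B_2]$, where $K'=(1-1/\ell)K/B_1$. We claim that their product is $(K,3\ell\theta_1+\theta_2)$-balanced. Indeed, for fixed seeds,
\[
\sum_{u,u'}\Big|W(u,u')-\frac1{B_1B_2}\Big|
\le\sum_u\Big|W(u)-\frac1{B_1}\Big|
+\sum_{u,u'}\Big|W(u,u')-\frac{W(u)}{B_2}\Big| .
\]
If $W(u)\ge(1-1/\ell)/B_1$, the conditional distribution in bucket $u$ has entries at most $1/K'$. These buckets contribute at most $\theta_2$ to the expectation of the last sum. Every other bucket has $W(u)\le\ell|W(u)-1/B_1|$, so the others contribute at most $2\ell\theta_1$. This proves the claim.

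Put $\theta_1=\theta/(6\ell^2)$, $T=(\ell/\theta_1)^{C_0}$ and $K_0=K$. While $K_i\ge T$, apply Lemma~\ref{lem:guv} with error $\theta_1$ and a power of two $B_i\in(\sqrt{K_i}/2,\sqrt{K_i}]$, and set $K_{i+1}=(1-1/\ell)K_i/B_i$. Since $T\ge\max(64,\ell)$, we have $1\le K_{i+1}\le K_i^{2/3}\le K_i/2$. The number $t$ of rounds is thus at most $\ell$, and at most $1+2\log_2(1+\ln g/\ln\ell)$.

If $K_t<16/\theta^2$, finish with $R=1$ bucket. Otherwise let $R$ be the largest power of two at most $\theta^2K_t/16$, and finish with Lemma~\ref{lem:univ} with parameter $\theta^2/16$. This last family is $(K_t,\theta/2)$-balanced, because
\[
\rE\sum_u|W(u)-1/R|\le\Big(R\,\rE\sum_uW(u)^2-1\Big)^{1/2}
\le(R/K_t+\theta^2/16)^{1/2}\le\theta/2 .
\]
Applying the claim from the last round to the first gives total error at most $3\ell t\theta_1+\theta/2\le\theta$. The number of buckets is $B=(1-1/\ell)^tKR/K_t$, which lies in the stated range. The size of the family is at most $T^t(32T\ell/\theta^2)^2\le\Lambda^{C(\theta)}$.
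\end{proof}

\subsection{Encoding a group}

A \emph{$(d,\kappa)$-code} is a linear map $E=(E_1,\ldots,E_d):\R^t\to(\R^b)^d$ such that $\|E\|\le1$, $t\ge\kappa db$, and
\[
\sum_{a\notin T}\|E_av\|_2^2\ge\kappa^2\|v\|_2^2
\qquad\text{for all $v$ and all $T\subset[d]$ with $|T|\le\kappa d$.}
\]
At most $\kappa d/2$ positions can have $\|E_av\|_2^2>2\|v\|_2^2/(\kappa d)$. Adding these to $T$, we see that
\begin{equation}\label{eq:spread}
\sum_{a\notin T}\|E_av\|_2\ge\kappa^{5/2}\sqrt{d/2}\,\|v\|_2
\qquad\text{whenever }|T|\le\kappa d/2 .
\end{equation}
The point of the next lemma is that $\kappa$ does not depend on $d$.

\begin{lemma}\label{lem:code}
There are absolute constants $\kappa\in(0,1)$ and $C$ such that, whenever $k_0\ge\ell(2d)^C$, there is an explicit $(d,\kappa)$-code on $\R^{k_0}$ with $b$ divisible by $\ell$.
\end{lemma}
\begin{proof}
\emph{Short codes.} The map $v\mapsto(v,\ldots,v)/\sqrt d$ on $\R$ is a $(d,1/(2d))$-code, which handles bounded $d$. By Kashin's theorem (see \cite[Theorem 2.13]{GLR}), for all large $D$ some $\lfloor D/2\rfloor\times D$ sign matrix has a kernel whose vectors retain a fraction $c$ of their norm after any $cD$ coordinates are deleted. We can find it by trying all sign matrices and all sets of coordinates. An orthonormal basis of its kernel gives a code with $b=1$. Hence, for an absolute $\kappa_0$ and every $D$, a $(D,\kappa_0)$-code can be computed in time $2^{O(D^2)}$.

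\emph{Lengthening.} Suppose that $(D,\alpha)$-codes are available for all $D$, where $\alpha\le1$ is constant. We construct a $(d,\alpha^2/16)$-code, for all sufficiently large $d$, from one code of length $D\le(\ln d)^C$.

Let $B$ be the largest power of two at most $d$. Put $K=4^{\lceil\log_2d\rceil}$ and $P=16K^2$. Lemma~\ref{lem:guv} gives a $(K,\alpha/4)$-balanced family $u_a:[P]\to[B]$, $a\in[D]$, with $D\le(\ln d)^C$. Let $F:\R^t\to(\R^b)^D$ be a $(D,\alpha)$-code, and let $H$ be the orthogonal $P\times P$ Hadamard matrix.

For $v=(v_x)_{x\in[P]}\in(\R^t)^P$, put $v'=(H\otimes I_t)v$ and form the pieces
\[
(F_av_x,\ F_av'_x)/\sqrt2\ \in\R^{2b},\qquad (x,a)\in[P]\times[D].
\]
Position $u\in[B]$ of the new code lists all pieces with $u_a(x)=u$. If there are more than $4PD/(\alpha B)$ of them, we call $u$ overfull and leave it empty. Positions $u>B$ are also empty. We pad all positions with zeros to a common dimension $b'\le8PDb/(\alpha B)$. The resulting map has norm at most one, and
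\[
db'\le16PDb/\alpha\le16Pt/\alpha^2 .
\]

Let $|T|\le\alpha^2d/16$, and let $T'$ consist of $T\cap[B]$ and the overfull positions. Each of these two sets has at most $\alpha B/4$ elements. Define
\[
Z=\{x:\ \Pr_a[u_a(x)\in T']>\alpha\}.
\]
If $|Z|\ge K$, balance applied to the uniform distribution on $Z$ would give $\alpha<\alpha/2+\alpha/4$. Thus $|Z|<K$, and the submatrix $H_{Z,Z}$ has norm at most $|Z|/\sqrt P\le1/4$. It follows that
\[
\|v\|_2\le\|v'_{Z^c}\|_2+\|v'_Z\|_2\le\|v'_{Z^c}\|_2+\|v_{Z^c}\|_2+\tfrac14\|v\|_2 ,
\]
so $\|v_{Z^c}\|_2^2+\|v'_{Z^c}\|_2^2\ge\|v\|_2^2/4$. For each $x\notin Z$, at most $\alpha D$ of its pieces are assigned to $T'$. By the property of $F$, the squared norm outside $T$ is therefore at least $\alpha^2\|v\|_2^2/8$. This proves that the new map is a $(d,\alpha^2/16)$-code.

\emph{Running time and dimension.} Apply the lengthening step twice, using repetition whenever the required length is below its constant threshold. The exhaustive search is then needed only at length $(\ln\ln d)^{O(1)}$, where it takes time polynomial in $d$. We obtain an explicit code with an absolute constant and input dimension $t\le(2d)^C$. A direct sum of copies, with corresponding positions joined, has the same constant. Take $\ell\lceil k_0/(\ell t)\rceil$ copies and restrict the input to $k_0$ coordinates. This loses at most a factor of two.
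\end{proof}

\subsection{Nearly orthogonal isometries}

The next lemma uses the method of pessimistic estimators \cite{Rag}. Blocks of dimension $\ell$ absorb the factor $\ln m$ from the union bound.

\begin{lemma}\label{lem:inc}
If $N=1$ or $N\ge\ell^2$, there are explicit isometries $\Phi_1,\ldots,\Phi_m:\R^\ell\to\R^{N\ell}$ with $\|\Phi_i^\top\Phi_j\|\le C/\sqrt N$ for $i\ne j$.
\end{lemma}
\begin{proof}
For $N=1$, take identity matrices. Otherwise let $\mathcal U$ be the set of $\ell2^\ell$ products of a diagonal sign matrix and a cyclic shift of $\R^\ell$. For unit vectors $x,v$ and uniform $U\in\mathcal U$, the variable $z=\langle x,Uv\rangle$ satisfies $|z|\le1$, $\rE z=0$ and $\rE z^2=1/\ell$. Put $\tau=\ell/\sqrt N\le1$ and $f(z)=1+\tau z+\tau^2z^2$. Then $f(z)\ge e^{\tau z}$ and $\rE f(z)=1+\ell/N$.

Normalize the nonzero points of $(8\sqrt\ell)^{-1}\mathbb Z^\ell$ in the ball of radius two. This gives an explicit $1/4$-net $\mathcal N$ of the unit sphere, and $|\mathcal N|\le e^{C\ell}$ by comparison of volumes.

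We take $\Phi_j$ to be $N^{-1/2}$ times a stack of matrices $U_{j,1},\ldots,U_{j,N}\in\mathcal U$. Once $\Phi_i$ is fixed for all $i<j$, choose $U_{j,t}$ for $t=1,\ldots,N$ in turn to minimize
\[
\Psi_t=\sum_{i<j}\ \sum_{x,v\in\mathcal N}\ \prod_{t'\le t}f\big(\langle U_{i,t'}x,U_{j,t'}v\rangle\big).
\]
This takes time polynomial in $m$ and $N$. A minimum is at most an average, so $\Psi_N\le m|\mathcal N|^2(1+\ell/N)^N\le e^{C\ell}$. Consequently $\tau N\langle\Phi_ix,\Phi_jv\rangle\le C\ell$ for all $x,v\in\mathcal N$. The operator norm is at most twice the maximum over the net, which gives the bound.
\end{proof}

\subsection{One range of magnitudes}

We now combine these tools.

\begin{lemma}\label{lem:range}
Let $1\le K\le g$, $r\ge1$, $M\ge rK$ and $k_0\ge(r\Lambda)^C$. There is an explicit normalized matrix $A$ with at most $CMk_0$ rows and the following property. For every probability vector $w$ on $[m]$ whose nonzero entries lie in $[1/(rK),1/K]$, there is a set $J$ with $w(J)\ge1/2$ such that
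\[
\sum_{j\in J}\sqrt{w_j}\,\|h_j\|_2\le C\Big(\|Ah\|_2+\frac{\|h\|_{2,1}}{\sqrt M}\Big)
\qquad\text{for all }h\in\R^p .
\]
\end{lemma}
\begin{proof}
If $M\ge\ell^2rK$, put $N=\lceil M/(rK)\rceil$. Otherwise put $N=1$ and increase $r$ to $M/K$, which changes it by a factor at most $\ell^2\le\Lambda^2$. In both cases $M\le rKN\le2M$.

Let $\theta=\kappa/16$, with $\kappa$ from Lemma~\ref{lem:code}. Take a $(K,\theta)$-balanced family $u_{a'}:[m]\to[B]$ from Lemma~\ref{lem:bal}. Choose a power of two $R$ with $4rK/\theta\le BR<8rK/\theta$, and take maps $v_{a''}:[m]\to[R]$ with collision probability at most $2/R$. For $a=(a',a'')$, the \emph{cell} of $j$ is
\[
c_a(j)=(u_{a'}(j),v_{a''}(j)).
\]
Since $R\le Cr$, the number $d$ of indices $a$ is at most a fixed power of $r\Lambda$. Lemma~\ref{lem:code} thus provides a $(d,\kappa)$-code $E$ on $\R^{k_0}$. Tensor the isometries of Lemma~\ref{lem:inc} with $I_{b/\ell}$, and define $A$ by (\ref{eq:form}). It is normalized because $\|E\|\le1$, and it has $d\cdot BR\cdot Nb\le CMk_0$ rows.

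Fix $w$. Call $(j,a)$ \emph{good} if $w_j>0$, the bucket $u_{a'}(j)$ has weight at most $2/B$, and no other element of the support of $w$ has cell $c_a(j)$. A bucket of weight at most $2/B$ contains at most $2rK/B$ elements of the support. By (\ref{eq:heavy}), for $j\sim w$ and uniform $a$, the pair fails to be good with probability at most
\[
2\theta+\frac{2rK}B\cdot\frac2R\le3\theta<\frac\kappa4 .
\]
Let $J$ be the set of $j$ for which at most $\kappa d/2$ pairs $(j,a)$ fail to be good. Markov's inequality gives $w(J)\ge1/2$.

Applying $\Phi_j^\top$ to the measurement in the cell of $j$ gives
\[
\|E_ah_j\|_2\le\|(Ah)_{a,c_a(j)}\|_2+\frac C{\sqrt N}\sum_{i\ne j:\ c_a(i)=c_a(j)}\|E_ah_i\|_2 .
\]
Multiply by $\sqrt{w_j/d}$ and sum over all good pairs. By (\ref{eq:spread}), the left side is at least $c\sum_{j\in J}\sqrt{w_j}\|h_j\|_2$. Distinct good pairs use distinct measurements, so the first terms on the right sum to at most $\|Ah\|_2$.

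The remaining terms sum to $(C/\sqrt N)\sum_{i,a}\omega_{i,a}\|E_ah_i\|_2$. Here $\omega_{i,a}=\sqrt{w_j/d}$ if some good pair $(j,a)$ with $j\ne i$ has $c_a(j)=c_a(i)$, and $\omega_{i,a}=0$ otherwise. Such a $j$ is unique, and it can exist only if the bucket of $i$ has weight at most $2/B$. Averaging first over $a''$ and then over $a'$, we obtain for every $i\in[m]$
\[
\sum_a\omega_{i,a}^2\le\frac2B\cdot\frac2R .
\]
By the Cauchy--Schwarz inequality and $\|E\|\le1$, the remaining terms are at most $2C\|h\|_{2,1}/\sqrt{NBR}$. Since $NBR\ge M$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:design}}

In each part, $C_1$ is a large constant chosen at the end.

\paragraph{Part (a).}
Let $s$ range over the powers of two in $[1,g]$. Let $A^s$ be the matrix of Lemma~\ref{lem:range} with $K=s$, $r=1$ and $M=C_1\sqrt{sg}$. The lemma applies by (\ref{eq:Lambda}). Stack the matrices $\frac12(s/g)^{1/4}A^s$ to form $A$. Since $\sum_s\sqrt{s/g}\le4$, this matrix is normalized and has at most $CC_1k$ rows.

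Write $h_{(s)}$ for the $s$th largest of the numbers $\|h_j\|_2$. With $w$ uniform on the $s$ largest groups, the lemma gives
\[
\sqrt s\,h_{(s)}\le C\big(\|A^sh\|_2+C_1^{-1/2}(sg)^{-1/4}\|h\|_{2,1}\big).
\]
Hence, for $|S|\le g$,
\[
\|h_S\|_{2,1}\le\sum_ss\,h_{(s)}
\le C\sum_s\sqrt s\,\|A^sh\|_2+\frac C{\sqrt{C_1}}\|h\|_{2,1}\sum_s(s/g)^{1/4}.
\]
The Cauchy--Schwarz inequality bounds $\sum_s\sqrt s\,\|A^sh\|_2$ by $(4\sum_s\sqrt{sg})^{1/2}\|Ah\|_2\le4\sqrt g\,\|Ah\|_2$. The last sum is bounded by an absolute constant. Taking $C_1$ large proves (\ref{eq:P1}).

\paragraph{Part (b).}
Let $L$ be a positive integer and $\tau=(256g)^{1/L}$. For $0\le i<L$, let $A^i$ be the matrix of Lemma~\ref{lem:range} with
\[
K_i=\max\{1,\tau^i/(512L)\},\qquad r_i=\tau^{i+1}/K_i,\qquad M=C_1g\ge256g .
\]
We have $K_i\le g$ and $1\le r_i\le512L\tau$. Choose $L$ large in terms of $\gamma$. Then (\ref{eq:Lambda}) and Assumption~\ref{as:2} ensure that the lemma applies. Stack the matrices $A^i/\sqrt L$ to form a normalized $A$ with at most $CLC_1k$ rows.

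It suffices to prove (\ref{eq:P2}) when $\|h\|_2=1$ and $\|h\|_{2,1}<8\sqrt g$. The groups of norm at most $1/(16\sqrt g)$ then have total squared norm at most $1/2$. So for some $i$, the set
\[
I=\{j:\ \tau^{-i-1}<\|h_j\|_2^2\le\tau^{-i}\}
\]
satisfies $\|h_I\|_2^2\ge1/(2L)$. Put $w_j=\|h_j\|_2^2/\|h_I\|_2^2$ on $I$, and $w_j=0$ elsewhere. The nonzero entries of $w$ lie in $[1/(r_iK_i),1/K_i]$. The lemma gives
\[
\frac1{2\sqrt{2L}}\le\|h_I\|_2\,w(J)=\sum_{j\in J}\sqrt{w_j}\,\|h_j\|_2
\le C\Big(\sqrt L\,\|Ah\|_2+\frac{\|h\|_{2,1}}{\sqrt{C_1g}}\Big).
\]
Taking $C_1$ to be a large multiple of $L$ proves (\ref{eq:P2}).

\section{Proof of Theorem~\ref{thm:sharp}}

If $m\le2g$, take $A=I$. We may therefore assume that $m>2g$.

\paragraph{Constants.}
Put $\delta'=\delta/10$. Let $C_2\ge1$ be the constant in the row count of the applicable part of Theorem~\ref{thm:design}, and put $g_2=\lfloor\delta'g/C_2\rfloor$. Let $\kappa_1\le1$ be the constant $c$ of Corollary~\ref{cor:section} for the parameters $(\delta'/4,1)$ in place of $(\delta,\gamma)$. Define
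\[
\zeta=\frac{\kappa_1^2\delta'}{160C_2},\qquad\theta=\frac{\delta'\zeta}6 .
\]

\paragraph{Hashing.}
Take a $(g,\theta)$-balanced family into $[B]$ from Lemma~\ref{lem:bal}. Put $s=\lfloor(1+\delta')g/B\rfloor\ge1$, and let $Q$ be the least power of two with $Q\ge8g/(\theta B)$. Both $s$ and $Q$ are bounded by constants, and $Q\ge2s$. Take the product with a family of maps into $[Q]$ that has collision probability at most $2/Q$. Write the product family as $(u_a,v_a)$, $a\in[d]$, where $d\le\Lambda^C$. We say that the pair $(j,a)$ lies in \emph{bucket} $(a,u_a(j))$ and in \emph{cell} $(a,u_a(j),v_a(j))$. The family has two properties.
\begin{enumerate}
\item[(H1)] If $|S|=g$, at most $\zeta gd$ pairs in $S\times[d]$ lie in buckets containing more than $s$ elements of $S$.
\item[(H2)] If $|U|\le2g$, at most $\zeta gd$ pairs in $U\times[d]$ share their cell with another element of $U$.
\end{enumerate}
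Property (H1) follows from (\ref{eq:heavy}) with $\tau=\delta'$. For (H2), enlarge $U$ to size $2g$. By (\ref{eq:heavy}), at most a fraction $2\theta$ of its pairs lie in buckets containing more than $4g/B$ elements of $U$. In any other bucket, an element has a collision with probability at most $(4g/B)(2/Q)\le\theta$. The total is at most $6\theta gd\le\zeta gd$.

\paragraph{The design.}
Put $b=\lfloor(1+\delta')k_0/d\rfloor$. For large $C_*$, (\ref{eq:Lambda}) gives $b\ge d$ and $d\le\delta'k_0/2$. Hence $(1-\delta'/4)db\ge k_0$. By Corollary~\ref{cor:section}, there is an explicit isometry $E:\R^{k_0}\to(\R^b)^d$ with
\begin{equation}\label{eq:high}
\sum_a\|E_ax\|_2\ge\kappa_1\sqrt d\,\|x\|_2\qquad\text{for all }x .
\end{equation}
For $v\in[Q]$, let $V_v$ be the unit vector proportional to $(1,v,\ldots,v^{2s-1})$. Any $2s$ of these vectors are linearly independent. Since $s$ and $Q$ are bounded, the smallest singular value of any $2s$ of them is at least a constant $\nu>0$. Define
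\[
(A^1\beta)_{a,u}=\sum_{j:\,u_a(j)=u}V_{v_a(j)}\otimes E_a\beta_j .
\]
This matrix is normalized and has $2sBdb\le2(1+\delta')^2k$ rows. Let $A^2$ be the matrix of Theorem~\ref{thm:design} of order $g_2$, omitted if $g_2=0$. It has at most $\delta'k$ rows. The stack of $A^1/\sqrt2$ and $A^2/\sqrt2$ is thus normalized and has at most $(2+\delta)k$ rows.

After rescaling, the data are $y^i=A^i\bb+e^i$ with $\|e^i\|_2\le\sqrt{2/n}\,\|\epsilon\|_2$.

\paragraph{The decoder.}
\begin{enumerate}
\item In each bucket $(a,u)$, find vectors $\hat Z_{a,u,v}\in\R^b$, $v\in[Q]$, at most $s$ of them nonzero, that minimize $\|y^1_{a,u}-\sum_vV_v\otimes\hat Z_{a,u,v}\|_2$.
\item For each $j\in[m]$, let $\tilde\beta_j$ minimize $\sum_a\|E_ax-\hat Z_{a,u_a(j),v_a(j)}\|_2$ over $x\in\R^{k_0}$.
\item Let $S'$ index the $g$ largest groups of $\tilde\beta$, and put $\beta^\circ=\tilde\beta_{S'}$.
\item Apply the decoder of Proposition~\ref{prop:rec}(ii) for $A^2$ to the residual $y^2-A^2\beta^\circ$, and add the result to $\beta^\circ$. If $g_2=0$, return $\beta^\circ$.
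\end{enumerate}
Step 1 solves a constant number of least squares problems per bucket. Steps 2 and 4 solve at most $m+1$ second order cone programs.

For the analysis, let $S$ index the $g$ largest groups of $\bb$, and put
\[
\Delta=\tail_g(\bb)+\sqrt{2g/n}\,\|\epsilon\|_2 .
\]

\paragraph{Step 1 is accurate in most cells.}
Let $Z_{a,u,v}$ be the sum of $E_a\bb_j$ over the elements $j\in S$ in cell $(a,u,v)$, and let $\xi_{a,u}=\|y^1_{a,u}-\sum_vV_v\otimes Z_{a,u,v}\|_2$. Since $B\le g$,
\[
\sum_{a,u}\xi_{a,u}\le\sqrt{dB}\,\|e^1\|_2+\sum_{j\notin S}\sum_a\|E_a\bb_j\|_2\le\sqrt d\,\Delta .
\]
Call a bucket \emph{faulty} if it contains more than $s$ elements of $S$, or if $\xi_{a,u}>s\Delta/(\zeta g\sqrt d)$. There are at most $\zeta gd/s$ buckets of each kind, by (H1) and the last display.

Call a cell \emph{bad} if it lies in a faulty bucket and $Z$ or $\hat Z$ is nonzero there. Within faulty buckets, $\hat Z$ has at most $2\zeta gd$ nonzero cells. The same is true of $Z$, by (H1) for buckets of the first kind and by the bound $s$ for the others. So there are at most $4\zeta gd$ bad cells.

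In a bucket that is not faulty, $Z$ is feasible in Step 1 and $\hat Z-Z$ has at most $2s$ nonzero cells. The norm of $\hat Z-Z$ on this bucket is therefore at most $2\xi_{a,u}/\nu$. Thus every cell that is not bad satisfies
\begin{equation}\label{eq:cell}
\|\hat Z_{a,u,v}-Z_{a,u,v}\|_2\le\frac\tau{\sqrt d},
\qquad\text{where }\tau=\frac{2s\Delta}{\nu\zeta g}.
\end{equation}

\paragraph{Step 2 is accurate for most groups.}
For $j\in[m]$, let $T_j$ be the set of $a$ for which the cell of $(j,a)$ is bad or contains an element of $S\setminus\{j\}$. Call $j$ \emph{exceptional} if $|T_j|>\kappa_1^2d/16$.

Let $F$ be any set of at most $g$ exceptional indices, and put $U=S\cup F$. A pair $(j,a)$ with $j\in F$ and $a\in T_j$ either shares its cell with another element of $U$, or is the only element of $U$ in a bad cell. By (H2), there are at most $5\zeta gd$ such pairs. Hence
\[
|F|\le80\zeta g/\kappa_1^2=\delta'g/(2C_2)<g .
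\]
In particular there cannot be $g$ exceptional indices, so this bound applies to the set of all of them. Their number $f$ satisfies $2f\le g_2$.

Suppose that $j$ is not exceptional, and put $x=\tilde\beta_j-(\bb_S)_j$. For $a\notin T_j$, the value of $Z$ in the cell of $(j,a)$ is $E_a(\bb_S)_j$. Optimality in Step 2 and (\ref{eq:cell}) give
\[
\sum_{a\notin T_j}\|E_ax\|_2-\sum_{a\in T_j}\|E_ax\|_2\le2\tau\sqrt d .
\]
The second sum is at most $\sqrt{|T_j|}\,\|x\|_2\le\kappa_1\sqrt d\,\|x\|_2/4$. By (\ref{eq:high}), the left side is at least $\kappa_1\sqrt d\,\|x\|_2/2$. Therefore
\begin{equation}\label{eq:group}
\|\tilde\beta_j-(\bb_S)_j\|_2\le\tau':=4\tau/\kappa_1 .
\end{equation}

\paragraph{Step 3 leaves few large errors.}
The vector $\bb_S-\beta^\circ$ is supported on $S\cup S'$. By (\ref{eq:group}), its nonexceptional groups in $S'$ have norm at most $\tau'$. If $S'\setminus S$ contains a nonexceptional index $i$, then every nonexceptional $j\in S\setminus S'$ satisfies
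\[
\|\bb_j\|_2\le\|\tilde\beta_j\|_2+\tau'\le\|\tilde\beta_i\|_2+\tau'\le2\tau' .
\]
Otherwise $|S\setminus S'|=|S'\setminus S|\le f$. In both cases, all but at most $2f\le g_2$ groups of $\bb_S-\beta^\circ$ have norm at most $2\tau'$. It follows that
\[
\tail_{g_2}(\bb-\beta^\circ)\le\tail_g(\bb)+4g\tau'\le C\Delta .
\]

\paragraph{Step 4 removes them.}
The residual equals $A^2(\bb-\beta^\circ)+e^2$. If $g_2\ge1$, then $g_2\ge\delta'g/(2C_2)$, and Proposition~\ref{prop:rec}(ii) gives $\|\hb-\bb\|_{2,1}\le C\Delta$. Under Assumption~\ref{as:2}, it also gives $\|\hb-\bb\|_2\le C\Delta/\sqrt g$. If $g_2=0$, the last display says that $\|\bb-\beta^\circ\|_{2,1}\le C\Delta$. Both bounds then follow, since $g<C_2/\delta'$ is bounded. This completes the proof.

\section{Proof of Corollary~\ref{cor:uneven}}

Cut each group into pieces of size $k_0$, padding its last piece with zero coordinates. There are $m'\le p$ pieces. A $(g,k)$ strongly group-sparse vector is supported on at most $g'=\min(m',\lfloor k/k_0\rfloor+g)\le2k$ of them. Apply Theorem~\ref{thm:sharp} to the pieces, with order $g'$ and with $\delta/2$ in place of $\delta$, and delete the padded columns. This gives
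\[
n\le(2+\delta/2)k+3gk_0 .
\]
For the first claim, take $k_0=\lceil\exp(C(\ln\ln p)^2)\rceil$. For the second, put $\alpha=\gamma/(1+\gamma)$ and $k_0=\lceil(2k)^\alpha(\ln p)^C\rceil$, so that Assumption~\ref{as:2} holds with exponent $\alpha$. Since $1/(1-\alpha)=1+\gamma$, Young's inequality gives
\[
3gk_0\le\delta k/2+g^{1+\gamma}(\ln p)^{C'} .
\]
The recovery statements follow from (\ref{eq:G1}) and (\ref{eq:G2}), because the tail is zero.

\end{document}
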